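\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\law}{law}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Per-Neuron Normalization Has a Sharp Width Threshold in Deep Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Batch normalization (BN) keeps the representations of a deep random network apart by rescaling each neuron. We determine the limit of this mechanism. Consider a linear network of width $d$ with Gaussian weights and a batch of $n$ inputs. Let each layer rescale its neurons by an arbitrary function of the data and of the weights seen so far. We prove a sharp threshold at $d=c_*n^{3/2}$, with an explicit constant $c_*\approx0.429$. Below it, the condition number of the representations grows exponentially with depth under \emph{every} normalization rule. Above it, an explicit rule keeps the condition number bounded at infinite depth, uniformly in $n$. The largest rank that normalization can preserve is therefore about $1.758\,d^{2/3}$, whereas the rank known for BN has order $\sqrt d$. The same upper bound holds for the Jacobian of a Gaussian network with any activation. We also show that a softmin of the neuron variances attains the optimal order of width. For $d\gg n^{3/2}$, it makes deep representations nearly orthogonal and pre-activations nearly Gaussian, assuming only that the inputs are linearly independent.
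\end{abstract}

\maketitle

\section{Introduction}

A long product of Gaussian matrices maps all inputs close to one line \citep{furstenberg,newman,hanin}. In neural networks, this is known as rank collapse. Batch normalization \citep{ioffe} counters it with very limited means, since it multiplies each neuron by a single number. \citet{djb} proved that, in a linear network with Gaussian weights, these multiplications drive a batch towards orthogonality, provided that the smallest singular value stays bounded below. They interpret BN as a cheap diagonal substitute for whitening, and they raise the problem of improving or replacing it. This leads to a basic question: \emph{how much can a diagonal normalization achieve?}

Existing results point to a width quadratic in the batch size. \citet{rank} bound the rank of deep BN representations from below by a multiple of $\sqrt{\text{width}}$, under technical assumptions, and they observe this order in simulations. \citet{bridge} need a quadratic width together with an ergodicity assumption. Counting parameters suggests the same barrier, because orthogonality of $n$ samples imposes about $n^2/2$ equations on $d$ scales. Other guarantees for linear BN networks take the width to infinity \citep{yang} or use orthogonal weights \citep{meterez}. In both cases, the weights alone cause no collapse.

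We show that the true barrier is lower, and we locate it exactly. Optimizing over all rules that choose the scales layer by layer, we prove
\[
\text{critical width}=\big(c_*+o(1)\big)\,(\text{batch size})^{3/2},\qquad c_*\approx0.429 .
\]
Below this width, the failure does not depend on the form of the rule, its computational cost, or the range and precision of the scales. Above it, a rule can succeed although no single layer can undo the distortion caused by its weights. It only has to cancel the systematic part of that distortion.

The rule that attains $c_*$ uses an eigendecomposition. A much simpler rule attains the same order of width. It damps each neuron exponentially in its variance over the batch, and it satisfies
\[
\E\big[(\text{orthogonality gap})^2\big]=\mathcal O\left(\Big(1-\frac{1}{4\sqrt{\text{batch size}}}\Big)^{\text{depth}}(\text{initial error})+\frac{(\text{batch size})^{3/2}}{\text{width}}\right).
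\]

\noindent Our contributions are the following.
\begin{enumerate}
\item We find the sharp width at which per-neuron normalization can prevent rank collapse (Theorem~\ref{thm:main}).
\item We deduce that at most $(c_*^{-2/3}+o(1))\,d^{2/3}$ singular values survive at infinite depth. This also applies to Jacobians of non-linear networks (Corollary~\ref{cor:rank}).
\item For the simpler rule, we prove non-asymptotic orthogonality and Gaussian approximation at the optimal order of width, with no assumption on the hidden layers (Theorem~\ref{thm:soft} and Corollary~\ref{cor:gauss}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}
The batch size is $n$ and the width is $d\ge n$. The columns of $H_\ell\in\R^{d\times n}$ are the representations at layer $\ell$, and $C_\ell=H_\ell^\top H_\ell$ is their Gram matrix. The input $H_0$ is deterministic and has rank $n$. The weight matrices $W_\ell\in\R^{d\times d}$ are independent, with i.i.d.\ $\mathcal N(0,1/d)$ entries.

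Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order. The condition number is $\kappa(H)=\sigma_1(H)/\sigma_n(H)$, and it is infinite if $H$ has rank less than $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

\subsection{Normalization rules}
A \emph{normalization rule} is a sequence of diagonal matrices $D_\ell\in\R^{d\times d}$, where $D_\ell$ is a measurable function of the data, of $W_0,\dots,W_\ell$, and of a random seed independent of the weights. It generates the representations
\begin{equation}\label{eq:chain}
H_{\ell+1}=D_\ell W_\ell H_\ell .
\end{equation}
The BN chain of \citet{djb} takes $(D_\ell)_{ii}$ inversely proportional to the norm of row $i$ of $W_\ell H_\ell$. Weight normalization \citep{salimans}, data-dependent initialization of gains, and layerwise pruning of neurons are also rules. If a layer subtracts batch means or adds biases, the differences between samples still obey \eqref{eq:chain}.

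Factor $H_\ell=UR$, where $U\in\R^{d\times n}$ has orthonormal columns and both factors are determined by $H_\ell$. The rows $g_1,\dots,g_d$ of $\sqrt d\,W_\ell U$ are i.i.d.\ $\mathcal N(0,I_n)$ and independent of the past. With $w_i=(D_\ell)_{ii}^2/d$, we have
\begin{equation}\label{eq:gram}
C_{\ell+1}=R^\top M(w)R,\qquad M(w):=\sum_{i=1}^dw_i\,g_ig_i^\top .
\end{equation}
Thus a rule observes $d$ Gaussian vectors and then assigns them non-negative weights.

\section{The critical width of normalization}

\subsection{A warm-up calculation}
We first explain the threshold heuristically. Define
\begin{equation}\label{eq:score}
\rho_j=\frac{n+1}2-j,\qquad |\rho|^2=\frac{n^3-n}{12},\qquad z(g)=\frac1{\sqrt2\,|\rho|}\sum_{j=1}^n\rho_j\,g(j)^2 ,
\end{equation}
where $g(j)$ is the $j$th coordinate of $g\in\R^n$. Let $U$ consist of the left singular vectors of $H_\ell$, in order. Then the score $z(g_i)$ is nearly standard normal, and it is large when neuron $i$ favors the directions that already dominate.

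Suppose that $w_i\propto f(z(g_i))$ for some $f\ge0$. For well separated eigenvalues, second-order perturbation theory predicts that $\log\lambda_j(C_\ell)$ drifts, up to a term independent of $j$, by
\[
\rho_j\left(\frac{\E f(Z)^2}{d\,(\E f(Z))^2}+\frac{\sqrt2}{|\rho|}\,\frac{\E Zf(Z)}{\E f(Z)}\right)
\]
per layer. The first term is the repulsion that causes rank collapse. The second is the correction made by the rule. Uneven weights strengthen the correction, but they also reduce the effective width. The correction wins when
\[
|\rho|<\sqrt2\,d\,\theta(f),\qquad \theta(f):=\frac{-\E[Zf(Z)]\;\E f(Z)}{\E f(Z)^2}.
\]
The best choice turns out to be $f_*(z)=(t_*-z)_+$, where $t_*\approx0.840$ is the unique positive root of
\[
(1-t^2)\,\Phi(t)=t\,\varphi(t).
\]
The same root occurs in the optimal stopping problem of \citet{shepp}. The equation gives $\E f_*(Z)=\Phi(t_*)/t_*$ and $\E f_*(Z)^2=2\Phi(t_*)$, while $\E Zf_*(Z)=-\Phi(t_*)$. We therefore set
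\begin{equation}\label{eq:const}
\theta_*=\theta(f_*)=\frac{\Phi(t_*)}{2t_*},\qquad c_*=\frac1{\sqrt{24}\,\theta_*}=\frac{t_*}{\sqrt6\,\Phi(t_*)}\approx0.429 .
\end{equation}

\subsection{Theoretical analysis}
Our main result confirms this prediction, and shows that no other rule does better.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is $n_0(\varepsilon)$ such that the following holds for all $n\ge n_0(\varepsilon)$ and every input $H_0$.
\begin{enumerate}
\item[(a)] If $d\le(1-\varepsilon)\,c_*n^{3/2}$, then under every normalization rule, almost surely,
\[
\liminf_{\ell\to\infty}\frac1\ell\log\kappa(H_\ell)\ge\frac{\varepsilon}{3\sqrt n}.
\]
This remains true if $\kappa(H_\ell)$ is replaced by the infimum of $\kappa(H_\ell\Gamma)$ over diagonal $\Gamma\in\R^{n\times n}$.
\item[(b)] If $d\ge(1+\varepsilon)\,c_*n^{3/2}$, then under the spectral rule defined below,
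\[
\limsup_{\ell\to\infty}\E\,\kappa(H_\ell)\le e^{1000/\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The \emph{spectral rule} is the rule of the warm-up, with a truncation. Let $f$ be $f_*$ clipped to $[\vartheta,1/\vartheta]$, where $\vartheta=\vartheta(\varepsilon)>0$ is small enough that
\begin{equation}\label{eq:A}
A:=(1+\varepsilon)\,\theta(f)/\theta_*\ge1+\varepsilon/2 .
\end{equation}
Compute the $g_i$ from the left singular vectors of $H_\ell$. Take $(D_\ell)_{ii}^2\propto f(z(g_i))$ for the first $\lceil(1+\varepsilon)c_*n^{3/2}\rceil$ neurons, and switch off the others. The common factor is chosen so that $\|H_{\ell+1}\|_F=1$.

The bound in (b) does not depend on $n$ or on the input. The last sentence of (a) shows that rescaling the samples as well as the neurons does not lower the threshold, since right multiplications commute with \eqref{eq:chain}.

The main difficulty in (a) is that a rule may choose the weights jointly and very unevenly, so that $M(w)$ is far from the identity. We use a sum of log-determinants that is additive across layers, and we bound its increment for all $w\ge0$ at once. Such additive functionals are classical for random matrix products \citep{furstenberg,newman}, and \citet{isometry} use a single log-determinant to study normalization. In (b), the rule has to offset an eigenvalue repulsion like that of the geometric Dyson Brownian motion of unnormalized networks \citep{li}. Related design problems have been studied for scalar systems with multiplicative noise \citep{ranade} and for products of rank-one matrices \citep{altschuler}.

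\subsection{Rank and Jacobians}
Theorem~\ref{thm:main} also limits what can be preserved of a larger batch.

\begin{corollary}\label{cor:rank}
Let $\varepsilon\in(0,1/2)$, $r\ge n_0(\varepsilon)$ and $r\le d\le(1-\varepsilon)c_*r^{3/2}$. For every rule and every input matrix with at least $r$ columns, almost surely,
\[
\limsup_{\ell\to\infty}\frac1\ell\log\frac{\sigma_r(H_\ell)}{\sigma_1(H_\ell)}\le-\frac\varepsilon{3\sqrt r},
\]
with the convention $0/0=0$.
\end{corollary}

Together with part (b), this shows that the largest rank that any rule can preserve is $(c_*^{-2/3}+o(1))\,d^{2/3}$, where $c_*^{-2/3}\approx1.758$.

The corollary also covers non-linear networks. Let $h_{\ell+1}=\phi_\ell(W_\ell h_\ell)$, where $\phi_\ell$ acts on each neuron separately and may depend on the data and on $W_0,\dots,W_\ell$. This allows any activation, with gains, biases and frozen BN statistics fitted layer by layer. Whenever the derivatives exist, the Jacobian $\partial h_\ell/\partial h_0$ at a fixed input obeys \eqref{eq:chain}, with $H_0=I_d$ and $D_\ell=\diag(\phi_\ell'(W_\ell h_\ell))$. Hence all but at most $(c_*^{-2/3}+o(1))\,d^{2/3}$ of its singular values become exponentially smaller than the largest. \citet{pennington} found that Gaussian weights preclude dynamical isometry at infinite width for a fixed activation. Corollary~\ref{cor:rank} gives an obstruction at finite width that survives layerwise adaptation to the weights.

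\section{Orthogonality and Gaussian approximation}

\subsection{A softmin rule orthogonalizes at the optimal order of width}
Let $v_i$ be the squared norm of row $i$ of $W_\ell H_\ell$. BN multiplies neuron $i$ by $v_i^{-1/2}$. The \emph{softmin rule} instead takes
\begin{equation}\label{eq:soft}
(D_\ell)_{ii}\propto\exp\left(-\frac{d\,v_i}{4\,\|C_\ell\|_F}\right),
\end{equation}
with the common factor chosen so that $\|H_{\ell+1}\|_F=1$. The standard deviation of $d\,v_i$ is $\sqrt2\,\|C_\ell\|_F$, so the scales differ between neurons by factors of order one. Near orthogonality, the scales of BN differ only by $\mathcal O(n^{-1/2})$ in relative terms. The rule needs no matrix inversion or factorization, and its cost $\mathcal O(dn^2)$ is at most of the order of the linear layer.

We measure the error by
\[
F(H)=\frac{\tr(C)\tr(C^{-1})}{n^2}-1,\qquad C=H^\top H .
\]
It dominates the square of the orthogonality gap $V(H)=\|C/\tr C-I_n/n\|_F$ of \citet{djb}. Indeed, if $C$ is scaled to unit trace, the Cauchy--Schwarz inequality gives
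\begin{equation}\label{eq:FV}
F(H)=\sum_j\frac{(\lambda_j-1/n)^2}{\lambda_j}\ge\Big(\sum_j|\lambda_j-1/n|\Big)^2\ge V(H)^2 .
\end{equation}

\begin{theorem}\label{thm:soft}
There is an absolute constant $K$ such that, for all $n\ge2$ and $d\ge Kn^{3/2}$, the softmin rule satisfies
\[
\E F(H_\ell)\le\Big(1-\frac1{4\sqrt n}\Big)^{\ell}F(H_0)+\frac{Kn^{3/2}}d\qquad\text{for all }\ell\ge0 .
\]
\end{theorem}

By Theorem~\ref{thm:main}(a), the width condition is optimal up to the value of $K$.

\subsection{Gaussian approximation at every depth}
The coupling of \citet{djb} turns orthogonality into a Gaussian approximation. Let $\mathcal W_2$ be the Wasserstein-2 distance for the Frobenius norm.

\begin{corollary}\label{cor:gauss}
Let $G\in\R^{d\times n}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. In the setting of Theorem~\ref{thm:soft}, for all $\ell\ge1$,
\[
\mathcal W_2\big(\law(W_\ell H_\ell),\law(G/\sqrt n)\big)^2\le\Big(1-\frac1{4\sqrt n}\Big)^{\ell}F(H_0)+\frac{Kn^{3/2}}d .
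\]
\end{corollary}

For BN, the corresponding bound of \citet{djb} has the limit $6n^2/(\alpha\sqrt d)$. There, $\alpha\le n^{-1/2}$ is an assumed lower bound on the singular values of all hidden layers. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Rule & Width & Behavior at large depth\\
\hline
BN \citep{djb} & $d\gg n^4/\alpha^2$ & nearly Gaussian, assuming $\sigma_n\ge\alpha$\\
BN \citep{bridge} & $d\gg n^2$ & near mean field, assuming fast mixing\\
Softmin (Thm.~\ref{thm:soft}) & $d\gg n^{3/2}$ & nearly orthogonal and Gaussian\\
Spectral (Thm.~\ref{thm:main}b) & $d\ge(1+\varepsilon)c_*n^{3/2}$ & bounded condition number\\
Any rule (Thm.~\ref{thm:main}a) & $d\le(1-\varepsilon)c_*n^{3/2}$ & exponential loss of rank\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{\textbf{Normalization in deep linear networks with Gaussian weights.}}
\label{tab}
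\end{table}

\section{Discussion}
Rescaling neurons can keep $n$ samples well conditioned at infinite depth when the width exceeds $c_*n^{3/2}$, and not below that width. A single statistic per neuron, the one that BN already computes, suffices to reach this order. The softmin rule simply reacts to it more strongly than BN does.

Our results concern initialization. We have not run experiments, and we make no claim about the speed of training with these rules. The threshold is asymptotic in $n$, and we have not optimized $n_0(\varepsilon)$ or the bound $e^{1000/\varepsilon}$. Trained scale parameters, as in \citet{giannou}, depend on later layers and are not rules in our sense. We leave open the best possible error above the threshold, and the value of the threshold for non-Gaussian weights and for convolutions.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Preliminaries}

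\subsection{Notations and tools}
The letter $K$ denotes a large constant that may change from line to line. It is absolute, except in Appendix~\ref{app:upper}, where it may depend on $\varepsilon$. In Appendices~\ref{app:lower}--\ref{app:upper}, $\varepsilon$ is fixed and $n$ is large. All $o(\cdot)$ terms are uniform in the remaining variables.

We use Gaussian concentration, Bernstein's inequality and the standard norm bounds for sub-Gaussian sample covariance matrices \citep{vershynin}. We also use four published results.
\begin{enumerate}
\item[(T1)] Let $M\succ0$ be fixed, and let $Q$ be uniform among $n\times j$ matrices with orthonormal columns. Then $\E[\det(M)^{j/2}\det(Q^\top MQ)^{-n/2}]=1$ \citep{chikuse}.
\item[(T2)] Let $O$ be Haar distributed on $SO(n)$. A function of $O$ that is $L$-Lipschitz in Frobenius norm is within $KL\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$ \citep[Chapter 5]{meckes}.
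\item[(T3)] Let $\omega_1,\dots,\omega_d$ be independent uniform unit vectors in $\R^j$, and let $\Omega_{ii'}=\langle\omega_i,\omega_{i'}\rangle^2-1/j$. Then $\|\Omega-I_d\|\le K(\sqrt d/j+d/j^2)$ with probability at least $1-d^{-2}-2e^{-d/K}$ \citep[Lemma 2.1]{bandeira}.
\item[(T4)] Let $\xi_1,\dots,\xi_d\in\R^n$ be i.i.d.\ with $\E\xi_1\xi_1^\top=I$. Suppose that $\Prob(|\langle\xi_1,v\rangle|\le t)\le K\sqrt t$ for all unit $v$ and $t>0$. There is $K'=K'(K)$ such that $\Prob(\lambda_n(\frac1d\sum_i\xi_i\xi_i^\top)\le t)\le(K't)^{d/K'}$ for $d\ge K'n$ and $t\in(0,1)$ \citep[Theorem 4]{mourtada}.
\end{enumerate}

\subsection{A Lyapunov function for rank collapse}
Write $M_j$ for the leading $j\times j$ block of an $n\times n$ matrix $M$. For $M\succ0$, define
\[
b(M)=\sum_{j=1}^n\Big(\log\det M_j-\frac jn\log\det M\Big).
\]
We also need the range and the spread of the spectrum of $M$:
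\[
\chi(M)=\log\frac{\lambda_1}{\lambda_n},\qquad S(M)=\sum_{l=1}^n\min\Big\{1,\log^2\frac{\lambda_l}{\lambda_{\lceil n/2\rceil}}\Big\}.
\]
All three functions are unchanged when $M$ is multiplied by a positive scalar.

\begin{lemma}\label{lem:b}
Let $M\succ0$.
\begin{enumerate}
\item[(i)] If $R$ is invertible and upper triangular, then $b(R^\top MR)=b(R^\top R)+b(M)$, and $b(R^\top R)=\sum_j\rho_j\log R_{jj}^2$.
\item[(ii)] $b(M)\le n^2\chi(M)/8$.
\item[(iii)] If $M\preceq M'\preceq(1+\delta)M$, then $|b(M')-b(M)|\le n^2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_j=\det M_j/\det M_{j-1}=1/(M_j^{-1})_{jj}$, with $\det M_0=1$. Then $b(M)=\sum_j\rho_j\log r_j$. Part (i) follows from $(R^\top MR)_j=R_j^\top M_jR_j$. Each $r_j$ lies in $[\lambda_n,\lambda_1]$ and is increasing and homogeneous in $M$. The $\rho_j$ sum to zero, and the positive ones sum to at most $n^2/8$. This gives (ii) and (iii).
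\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:rank}}\label{app:lower}

The proof rests on a bound for the best possible single layer.

\begin{theorem}\label{thm:step}
Let $g_1,\dots,g_d$ be i.i.d.\ $\mathcal N(0,I_n)$, where $n\le d\le(1-\varepsilon)c_*n^{3/2}$. For $n$ large, the variable
\[
Y=\inf\{\,b(M(w)):w\in[0,\infty)^d,\ M(w)\succ0\,\}
\]
satisfies $\E Y\ge\varepsilon n^{3/2}/12$.
\end{theorem}

Apply \eqref{eq:gram} with the QR factorization of $H_\ell$. If the rank ever drops, then $\kappa$ is infinite from that layer on. Otherwise, Lemma~\ref{lem:b} gives
\[
\frac{n^2}4\log\kappa(H_\ell)\ge b(C_\ell)\ge b(C_0)+Y_0+\dots+Y_{\ell-1},
\]
where the $Y_i$ are i.i.d.\ copies of $Y$. The strong law of large numbers proves the first claim of Theorem~\ref{thm:main}(a).

Let $b'$ be the function $b$ computed with the samples in reverse order. The same argument shows that $b'(C_\ell)$ grows at rate at least $\E Y$. Since $\rho_{n+1-j}=-\rho_j$, Lemma~\ref{lem:b}(i) shows that $b+b'$ is unchanged by $C\mapsto\Gamma C\Gamma$ for invertible diagonal $\Gamma$. Hence $\frac{n^2}2\log\kappa(H_\ell\Gamma)\ge(b+b')(C_\ell)$, which proves the second claim.

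For Corollary~\ref{cor:rank}, let $H$ have $N\ge r$ columns, and let $Q\in\R^{N\times r}$ contain its top $r$ right singular vectors. By the Cauchy--Binet formula, some set $J$ of $r$ rows satisfies $\det(Q_J)^2\ge\binom Nr^{-1}$. The singular values of $Q_J$ are at most one, so $\sigma_r(Q_J)^2\ge\binom Nr^{-1}$. Let $H_J$ consist of the corresponding columns of $H$. From $H^\top H\succeq\sigma_r(H)^2QQ^\top$ we get
\[
\frac{\sigma_r(H)}{\sigma_1(H)}\le\binom Nr^{1/2}\max_{|J|=r}\frac1{\kappa(H_J)} .
\]
Now apply Theorem~\ref{thm:main}(a) to each of the finitely many sub-batches of rank $r$. The others have $\kappa=\infty$ at every layer. \qed

\section{Proof of Theorem~\ref{thm:step}}

Adding neurons can only decrease $Y$, so we take $d=\lfloor(1-\varepsilon)c_*n^{3/2}\rfloor$. Set
\[
k=\lceil n^{0.7}\rceil,\qquad m=\lceil n^{1.05}\rceil,\qquad\tau=n/m,\qquad\eta=n^{-0.15}\log n,
\]
and let $\Delta=\{a\in[0,1/m]^d:\sum_ia_i=1\}$.

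\subsection{A coarse bound for all weights}
The first lemma shows that a spread spectrum forces a large increment.

\begin{lemma}\label{lem:coarse}
For $t\ge0$, with probability at least $1-e^{-t}$, every $w\ge0$ with $M(w)\succ0$ satisfies
\[
b(M(w))\ge\frac nK\,S(M(w))-K(d\log n+t).
\]
\end{lemma}

\subsection{Concentration}
Let $g_i^j\in\R^j$ consist of the first $j$ coordinates of $g_i$. Let $\Theta^j\in\R^{d\times d}$ be the Gram matrix of the matrices $g_i^jg_i^{j\top}-I_j$ for the Frobenius inner product.

\begin{lemma}\label{lem:good}
With probability at least $1-n^{-1/2}$, the following hold for all $j\le n$.
\begin{enumerate}
\item[(G1)] $\big||g_i^j|^2-j\big|\le K\sqrt j\log n$ for all $i$.
\item[(G2)] The Gram matrix of any $k$ or fewer of the vectors $g_i^j$ is within $\eta n$ of $jI$ in operator norm.
\item[(G3)] $\|\Theta^j-j^2I\|\le n^{1.8}$. Moreover, $\|M(w)-\mu I\|_F^2\ge n^2|w|^2/2$ for all $w$ and all $\mu\in\R$.
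\item[(G4)] For an absolute constant $K_0\ge1$ and all $a\in\Delta$,
\[
n^{-4}I\preceq M(a)\preceq(K_0\log n)I,\qquad\tr|M(a)-I|^3\le n^{-1/50}\,n^2|a|^2 .
\]
\item[(G5)] $\sum_i(t_*-z(g_i))_+^2\le(2\Phi(t_*)+o(1))\,d$.
\end{enumerate}
\end{lemma}

\subsection{Diffuse and concentrated weights}
Given $w$ with $M(w)\succ0$, let $J$ index its $k$ largest entries. Let $a$ equal $w$ outside $J$ and vanish on $J$. At least $n>k$ entries of $w$ are positive, so we may rescale $w$ to have $\sum_ia_i=1$. We call $w$ \emph{diffuse} if $a\in\Delta$, and \emph{concentrated} otherwise.

\begin{lemma}\label{lem:diffuse}
Under (G1)--(G5), every diffuse $w$ satisfies $b(M(w))\ge\varepsilon n^{3/2}/6$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Under (G1)--(G5), every concentrated $w$ satisfies $S(M(w))\ge n^{0.55}$.
\end{lemma}

Apply Lemma~\ref{lem:coarse} with $t=d$. Since $n^{1.55}\gg d\log n$, the four lemmas give $Y\ge\varepsilon n^{3/2}/6$ with probability at least $1-2n^{-1/2}$. Integrating the tail in Lemma~\ref{lem:coarse} gives $\E\min\{Y,0\}^2\le K(d\log n)^2$. By Cauchy--Schwarz,
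\[
\E Y\ge(1-2n^{-1/2})\,\frac{\varepsilon n^{3/2}}6-Kn^{-1/4}d\log n\ge\frac{\varepsilon n^{3/2}}{12}.
\]
This is Theorem~\ref{thm:step}. It remains to prove the four lemmas.

\subsection{Proof of Lemma~\ref{lem:coarse}}
We first fix $M\succ0$ and let $O$ be Haar distributed on $SO(n)$. We claim that for $t\ge n$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:fixed}
b(O^\top MO)\ge\frac nK\,S(M)+\frac{\chi(M)}n-Kt .
\end{equation}
We may take $M=e^x:=\diag(e^{x_1},\dots,e^{x_n})$ with $x_1\ge\dots\ge x_n$. Let $Q$ consist of the first $j$ columns of $O$, and put
\[
\beta_j(x)=\log\det(Q^\top e^xQ)-\frac jn\sum_lx_l ,
\]
so that $b(O^\top MO)=\sum_j\beta_j(x)$. By (T1) and Markov's inequality, for every fixed $x$,
\begin{equation}\label{eq:markov}
\Prob\big(\beta_j(x)\le-2t/n\big)\le e^{-t}.
\end{equation}
For $j=1$, we also have $\beta_1(x)\ge\chi(M)/n+\log O_{11}^2$. The density of $O_{11}$ is at most $K\sqrt n$, so $\log O_{11}^2\ge-2t-\log n$ except with probability $Ke^{-t}$.

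Now let $p=j/n\in[1/4,3/4]$. The matrix $\Pi=e^{x/2}Q(Q^\top e^xQ)^{-1}Q^\top e^{x/2}$ is an orthogonal projection. The Hessian of $\beta_j$ has entries $\delta_{ll'}\Pi_{ll}-\Pi_{ll'}^2$. As $\Pi_{ll}=\sum_{l'}\Pi_{ll'}^2$, its bilinear form is
\[
(y,y')\mapsto\sum_{l<l'}\Pi_{ll'}^2\,(y_l-y_{l'})(y'_l-y'_{l'}).
\]
This is non-negative at every point when $y$ and $y'$ are both non-increasing. Integrating over the parallelogram that they span, and using $\beta_j(0)=0$, gives $\beta_j(y+y')\ge\beta_j(y)+\beta_j(y')$.

Let $y_l$ be $s$ times the clipping of $x_l-x_{\lceil n/2\rceil}$ to $[-1,1]$, where $s\le1/4$ is a small absolute constant. Both $y$ and $x-y$ are non-increasing. We bound $\beta_j(x-y)$ by \eqref{eq:markov}. To bound $\beta_j(y)$, put $B=ne^y/\tr e^y-I$. Then $\tr B=0$ and $\|B\|\le3s$. A variance is at least half the mean squared deviation from a median, so $\|B\|_F^2\ge s^2S(M)/K$. Expanding the logarithm gives
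\[
\beta_j(y)\ge\tr(Q^\top BQ)-\tfrac12\|Q^\top BQ\|_F^2+\big(\tfrac p2-Ks\big)\|B\|_F^2 .
\]
The matrix $O^\top BO$ is centered and isotropic in the space of traceless symmetric matrices. Hence $\E\tr(Q^\top BQ)=0$ and
\[
\E\|Q^\top BQ\|_F^2=\frac{j(j+1)/2-j/n}{n(n+1)/2-1}\,\|B\|_F^2=(p^2+o(1))\|B\|_F^2 .
\]
The functions $\tr(Q^\top BQ)$ and $\|Q^\top BQ\|_F$ have Lipschitz constants at most $2\|B\|_F$ and $2\|B\|$. By (T2), except with probability $4e^{-t}$,
\[
\beta_j(y)\ge\Big(\frac{p(1-p)}2-Ks-o(1)\Big)\|B\|_F^2-K\|B\|_F\sqrt{\frac tn}-\frac{Kt}n .
\]
For small $s$, this is at least $S(M)/K-Kt/n$. We sum over $j$, using \eqref{eq:markov} for the remaining indices. The total failure probability is at most $Kne^{-t}$. Replacing $t$ by $2t$ proves \eqref{eq:fixed}.

We now make the bound uniform in $w$. Replacing each $g_i$ by $O^\top g_i$, with $O$ independent, preserves their joint law. We may therefore condition on the $g_i$ and use only the randomness of $O$. Put $\omega_i=g_i/|g_i|$. For $\nu\in\{0,1,2,\dots\}^d$, let
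\[
M^\nu=\sum_ie^{-\nu_i/n^2}\omega_i\omega_i^\top,\qquad t_\nu=n+t+\sum_i\log\big((\nu_i+1)(\nu_i+2)\big).
\]
Since $\sum_\nu e^{-t_\nu}\le e^{-t}$, inequality \eqref{eq:fixed} holds for all pairs $(M^\nu,t_\nu)$ with probability at least $1-e^{-t}$.

Given $w$, scale $M=M(w)$ to unit trace, and write $M=\sum_ip_i\omega_i\omega_i^\top$ and $\chi=\chi(M)$. Then $p_i\le1$ and $\lambda_n(M)\ge e^{-\chi}/n$. Choose
\[
L=\lceil n^2(\chi+\log(n^3d))\rceil,\qquad\nu_i=\min\{L,\lfloor n^2\log(1/p_i)\rfloor\}.
\]
Then $M\preceq M^\nu\preceq(1+3n^{-2})M$. By Lemma~\ref{lem:b}(iii), passing from $M^\nu$ to $M$ changes $b$ by at most $K$ in any orientation. The same is true of $nS$ and $\chi$. Finally, $t_\nu\le n+t+2d\log(n^3(1+\chi))$. The inequality $u\log(1+\chi)\le(1+\chi)/n+u\log(un)$, with $u=2Kd$, shows that the term $\chi/n$ in \eqref{eq:fixed} absorbs the dependence of $Kt_\nu$ on $\chi$. \qed

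\subsection{Proof of Lemma~\ref{lem:good}}
Property (G1) follows from Bernstein's inequality. For (G2), a fixed set deviates by at most $K(\sqrt{n(k+t)}+k+t)$ with probability $1-2e^{-t}$. Take $t=Kk\log n$ and a union bound. For (G5), note that $\max_j|\rho_j|/|\rho|\to0$. Thus $z(g_i)$ converges in law to $Z$, with bounded moments of every order. Chebyshev's inequality then gives (G5), with error $d^{3/4}+o(d)$ and failure probability $Kd^{-1/2}$.

\emph{Property (G3).} Let $D=\diag(|g_i^j|^2)$ and $s_i=|g_i^j|^2-j$. Let $\Omega$ be the matrix of (T3) for the directions of the $g_i^j$. Direct expansion gives $\Theta^j=D\Omega D+ss^\top/j$. By (T3), (G1) and a union bound over $j$,
\[
\|D\Omega D-j^2I\|+|s|^2/j\le K\big(j\sqrt d+d+j^{3/2}\big)\log^2n\le n^{1.8}.
\]
For $j=n$, the traceless part of $M(w)$ has squared Frobenius norm $w^\top D\Omega Dw$. This gives the second statement.

\emph{Property (G4).} Let $G$ be the matrix with rows $g_i$. The extreme points of $\Delta$ are the uniform weights on sets $T$ of $m$ rows. By convexity, it suffices to prove the eigenvalue bounds for the matrices $G_T^\top G_T/m$. A union bound over at most $d^m$ sets gives $\|G_T\|^2\le K_0m\log n$. For a fixed unit vector $v$, we have $\Prob(|G_Tv|\le2n^{-2}\sqrt m)\le(Kn^{-2})^m$. A union bound over $T$ and an $n^{-3}$-net of the sphere costs a factor $d^m(3n^3)^n$. The product is at most $e^{-n}$, because $d\le n^{3/2}$ and $m/n\to\infty$. Together with the bound on $\|G_T\|$, this gives $\sigma_n(G_T)\ge n^{-2}\sqrt m$.

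For the cubic bound, first fix $a\in\Delta$. Bernstein's inequality and a net give, with probability at least $1/2$,
\[
\|M(a)-I\|\le K(\sqrt n\,|a|+n\max_ia_i)\le\delta:=2K\sqrt\tau .
\]
Let $\psi_a(G)$ be the Euclidean distance from the vector of singular values of $\diag(\sqrt a)G$ to $[1-\delta,1+\delta]^n$. It has median zero, and it is $m^{-1/2}$-Lipschitz in $G$ by Mirsky's inequality. Hence $\Prob(\psi_a\ge u)\le e^{-mu^2/2}$. For the metric $\max_i|\sqrt{a_i}-\sqrt{a_i'}|$, the set $\Delta$ has an $n^{-2}$-net of size at most $(n^2+1)^d$. Moving to the net changes $\psi_a$ by at most $n^{-2}\|G\|_F\le1$. So, except with probability $e^{-d}$,
\[
\psi_a^2\le K(d/m)\log n\le K\tau\sqrt n\log n\qquad\text{for all }a\in\Delta .
\]
Split the singular values according to whether they lie within $2\delta$ of one. Using $\|M(a)\|\le K_0\log n$, we get
\[
\tr|M(a)-I|^3\le K\delta\,\|M(a)-I\|_F^2+K\psi_a^2\log^2n .
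\]
Here $\|M(a)-I\|_F^2=a^\top\Theta^na\le2n^2|a|^2$ and $n^2|a|^2\ge n^2/d\ge\sqrt n$. Since $\tau\le n^{-1/20}$, the bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:diffuse}}
Write $M(w)=I+X+N$, where $X=M(a)-I$ and $N=\sum_{i\in J}w_ig_ig_i^\top$. Put
\[
u_i=nw_i,\qquad U_0=n^2|a|^2\ge\sqrt n,\qquad U_1=\sum_{i\in J}\min\{u_i,1\}^2,\qquad U=U_0+U_1 .
\]

\emph{Step 1: separating the largest weights.} We show that, uniformly in $j$,
\begin{equation}\label{eq:split}
\log\det M(w)_j=\log\det(I+N_j)+\tr X_j-\tfrac12j^2|a|^2+o(U).
\end{equation}
Let $P$ be the $k\times j$ matrix with rows $\sqrt{w_i}\,g_i^j$ for $i\in J$, and let $D=\diag(w_i)_{i\in J}$. Then $N_j=P^\top P$, and (G2) gives
\begin{equation}\label{eq:heavy}
(j-\eta n)_+D\preceq PP^\top\preceq(j+\eta n)D .
\end{equation}
Let $\Pi=I-(I+N_j)^{-1}=P^\top(I+PP^\top)^{-1}P$. Then $0\preceq\Pi\preceq I$, and $\|\Pi\|_F^2\le4U_1$ by \eqref{eq:heavy}. With $B=(I-\Pi)^{1/2}X_j(I-\Pi)^{1/2}$,
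\[
\log\det M(w)_j=\log\det(I+N_j)+\log\det(I+B).
\]
By (G4), $I+B\succeq n^{-4}I$ and $\tr|B|^3\le\tr|X|^3\le n^{-1/50}U$. For $1+x\ge n^{-4}$, we have $|\log(1+x)-x+x^2/2|\le K|x|^3\log n$. Therefore
\[
\log\det(I+B)=\tr X_j-\tr(\Pi X_j)-\tfrac12\|B\|_F^2+o(U).
\]
H\"older's inequality gives
\[
\big|\|B\|_F^2-\|X_j\|_F^2\big|\le2\tr(\Pi X_j^2)\le2(\tr\Pi^3)^{1/3}(\tr|X|^3)^{2/3}=o(U).
\]
By (G3), $\|X_j\|_F^2=a^\top\Theta^ja=j^2|a|^2+o(U)$.

It remains to show that $\tr(\Pi X_j)=o(U)$. For $j\le n/\log n$, this follows from Cauchy--Schwarz, since $\|X_j\|_F^2=o(U)$. For larger $j$, let $\tilde w_i=w_i/(1+jw_i)$ on $J$ and $\tilde w_i=0$ elsewhere, and put
\[
\tilde\Pi=P^\top(I+jD)^{-1}P=\sum_i\tilde w_i\,g_i^jg_i^{j\top}.
\]
By \eqref{eq:heavy}, $-\delta\tilde\Pi\preceq\Pi-\tilde\Pi\preceq\delta\tilde\Pi$ with $\delta=2\eta\log n=o(1)$. Hence $\|\Pi-\tilde\Pi\|_F\le\delta\|\tilde\Pi\|_F=o(\sqrt U)$, and we may replace $\Pi$ by $\tilde\Pi$. Now
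\[
\tr(\tilde\Pi X_j)=\tilde w^\top\Theta^ja+\Big(\sum_i\tilde w_i\Big)\tr X_j .
\]
The vectors $\tilde w$ and $a$ have disjoint supports, and $\tilde w_i\le\min\{u_i,1\}/j$. By (G3), the first term has absolute value at most $n^{1.8}|\tilde w||a|\le n^{-0.2}U\log n$. By (G1), the second has absolute value at most $Kkj^{-1/2}\log n=o(\sqrt n)$. This proves \eqref{eq:split}.

We sum \eqref{eq:split} as in the definition of $b$. Since $\sum_j(\tr X_j-\frac jn\tr X)=\sum_l\rho_lX_{ll}$ and $\frac12\sum_jj(n-j)=|\rho|^2$, we obtain
\begin{equation}\label{eq:bsum}
b(M(w))=b(I+N)+\sqrt2\,|\rho|\sum_ia_iz(g_i)+|\rho|^2|a|^2+o(nU).
\end{equation}

\emph{Step 2: the largest weights do not help.} By \eqref{eq:heavy}, $b(I+N)\ge\sum_{i\in J}h(u_i)$, where
\[
h(u)=\sum_{j=1}^n\log\big(1+u(j/n-\eta)_+\big)-\frac{n+1}2\log\big(1+(1+\eta)u\big).
\]
Put $v=\log(1+u)$ and compare the sum with an integral:
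\[
\frac{h(u)}n\ge\int_0^1\log(1+ux)\,dx-\frac v2-3\eta v=\frac v2\coth\frac v2-1-3\eta v .
\]
We have $\frac v2\coth\frac v2-1\ge\min\{v,v^2\}/K$, so $h(u)/n\ge\min\{u,1\}^2/K-K\eta^2$. As $k\eta^2=o(\sqrt n)$, it follows that $b(I+N)\ge nU_1/K-o(nU)$. Also, $|\rho|^2|a|^2=(1+o(1))\,nU_0/12$. These two positive terms absorb the error in \eqref{eq:bsum}, and
\begin{equation}\label{eq:quad}
b(M(w))\ge\sqrt2\,|\rho|\sum_ia_iz(g_i)+(1-o(1))\,|\rho|^2|a|^2 .
\end{equation}

\emph{Step 3: optimizing the remaining weights.} Use $a\ge0$, $\sum_ia_i=1$, Cauchy--Schwarz, and $\sqrt x\le t_*+x/(4t_*)$:
\[
t_*-\sum_ia_iz(g_i)\le\sum_ia_i(t_*-z(g_i))_+\le t_*+\frac{|a|^2}{4t_*}\sum_i(t_*-z(g_i))_+^2 .
\]
By (G5), $\sum_ia_iz(g_i)\ge-(\theta_*+o(1))\,d\,|a|^2$. By \eqref{eq:const}, $\sqrt2\,\theta_*d/|\rho|\to1-\varepsilon$. Since $|a|^2\ge1/d$ and $12c_*<6$, inequality \eqref{eq:quad} gives
\[
b(M(w))\ge(\varepsilon-o(1))\,|\rho|^2/d\ge\varepsilon n^{3/2}/6 .\qed
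\]

\subsection{Proof of Lemma~\ref{lem:conc}}
Let $u=n\max_ia_i>\tau$ and $L=K_0(u/\tau)\log n\ge u$. The vector $(\tau/u)a$ is bounded entrywise by a point of $\Delta$, so (G4) gives $\|M(a)\|\le L$. The matrix $M(w)-M(a)$ has rank at most $k<n/2$. Hence $\mu=\lambda_{\lceil n/2\rceil}(M(w))\le L$.

Let $J'=\{i:nw_i>6L\}\subseteq J$. By (G2), $M(w)$ has at least $|J'|$ eigenvalues above $3L\ge e\mu$. Therefore $S(M(w))\ge|J'|$.

Let $w_i^\circ=\min\{w_i,6L/n\}$. By (G2), $\|M(w^\circ)\|\le13L$. Since $w_i^\circ\ge u/n$ on $J$, (G3) gives
\[
\frac{ku^2}2\le\|M(w^\circ)-\mu I\|_F^2=\tr\psi(M(w^\circ)),\qquad\psi(\lambda):=\min\{(\lambda-\mu)^2,(13L)^2\}.
\]
The matrix $M(w)-M(w^\circ)$ has rank at most $|J'|$, so the two eigenvalue counting functions differ by at most $|J'|$. The total variation of $\psi$ is at most $KL^2$. Moreover, $\psi(\lambda)\le KL^2\min\{1,\log^2(\lambda/\mu)\}$, because $\mu\le L$. Thus
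\[
\frac{ku^2}2\le\tr\psi(M(w))+KL^2|J'|\le KL^2S(M(w)).
\]
We conclude that $S(M(w))\ge k\tau^2/(K\log^2n)\ge n^{0.55}$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:upper}

Here $d=\lceil(1+\varepsilon)c_*n^{3/2}\rceil$ denotes the number of active neurons. We condition on $C_\ell$, let $\Lambda=\diag(\lambda_j)$ hold its eigenvalues, and mark quantities at the next layer with a prime. Rescale $f$ so that $\E f(z(g_1))=1$. Up to a scalar factor, $C_{\ell+1}$ has the same eigenvalues as
\[
C'=\Lambda^{1/2}(I+X)\Lambda^{1/2},\qquad I+X=\frac1d\sum_if(z(g_i))\,g_ig_i^\top .
\]
Put $h=\E f(z(g_1))^2/d$, which has order $n^{-3/2}$, and $P=\lceil\log n\rceil$.

\subsection{Moments of one layer}
The function $f$ is bounded and Lipschitz, and each coefficient of $z$ is $\mathcal O(n^{-1/2})$. Sign symmetry, and removing two coordinates from $z$, give
\begin{equation}\label{eq:off}
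\E X_{jl}=0,\qquad\E X_{jl}^2=h\,(1+\mathcal O(n^{-1/2}))\qquad(j\ne l).
\end{equation}
Gaussian integration by parts gives $\E X_{jj}=\sqrt2\,\rho_j|\rho|^{-1}\E[f'(z(g))\,g(j)^2]$. For any choice of $j=j(n)$, the pair $(z(g),g(j))$ converges to two independent standard normals. The derivative $f'$ is bounded and almost everywhere continuous, and $\E f'(Z)=\E Zf(Z)$. With $A$ as in \eqref{eq:A}, we get
\begin{equation}\label{eq:diag}
\E X_{jj}=-(A+o(1))\,h\rho_j,\qquad\E X_{jj}^2\le K/n .
\end{equation}
The event $\mathcal E=\{\|X\|\le Kn^{-1/4}\}$ has probability at least $1-2e^{-n}$. Restricting to it changes the moments above by exponentially small amounts.

\subsection{Drift of the spectral moments}
For real $s$ with $0<|s|\le P$, let $\xi_s=\tr (C')^s/\tr\Lambda^s-1$. For complex $\zeta$ with $|\zeta|\,\|X\|\le1/(2P)$, the matrix $\Lambda^{1/2}(I+\zeta X)\Lambda^{1/2}$ has its spectrum in the open right half-plane. The trace of its principal $s$th power is therefore analytic in $\zeta$. This trace is at most $2\tr\Lambda^s$ in modulus, by Weyl's inequality between eigenvalues and singular values, applied to $\Lambda(I+\zeta X)$ or to its inverse. By Cauchy's estimates, the term of order $r$ in the expansion of $\xi_s$ is at most $2(2P\|X\|)^r$ in modulus.

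On $\mathcal E$, the second-order formula for trace functions thus gives
\begin{equation}\label{eq:taylor}
\xi_s=\frac1{\tr\Lambda^s}\Big(s\sum_j\lambda_j^sX_{jj}+\frac12\sum_{j,l}\gamma_{jl}X_{jl}^2\Big)+\mathcal O(P^3n^{-3/4}),
\end{equation}
where, with $x_{jl}=\log(\lambda_j/\lambda_l)$,
\[
\gamma_{jl}=s\,\frac{\lambda_j^s\lambda_l-\lambda_l^s\lambda_j}{\lambda_j-\lambda_l}=\frac s2\Big[(\lambda_j^s-\lambda_l^s)\coth\frac{x_{jl}}2-(\lambda_j^s+\lambda_l^s)\Big].
\]
Equal eigenvalues are handled by continuity. Note that $|\gamma_{jl}|\le P^2(\lambda_j^s+\lambda_l^s)$. The linear term in \eqref{eq:taylor} is $s$ times a weighted average of the $X_{jj}$, and all higher terms together are $\mathcal O(P^2n^{-1/2})$. Hence
\begin{equation}\label{eq:var}
|\xi_s|\le KPn^{-1/4}\ \text{ on }\mathcal E,\qquad\E[\xi_s^2;\mathcal E]\le KP^4/n .
\end{equation}
Because the eigenvalues are ordered, $s\sum_j\rho_j\lambda_j^s=\frac{|s|}2\sum_{j<l}|\lambda_j^s-\lambda_l^s|$. Inserting \eqref{eq:off} and \eqref{eq:diag} in \eqref{eq:taylor} gives
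\begin{equation}\label{eq:drift}
\E[\xi_s;\mathcal E]=-\frac{shn}2+\frac{|s|h}{2\tr\Lambda^s}\sum_{j<l}|\lambda_j^s-\lambda_l^s|\Big(\coth\frac{x_{jl}}2-A\Big)+o\big((1+|s|)hn\big).
\end{equation}
Since $A>1$, pairs of distant eigenvalues contribute negatively.

\subsection{A Lyapunov function for the condition number}
Let $\alpha=\varepsilon/256$, $q=P^2$ and $\omega=\alpha hn/2$, so that $\omega$ has order $n^{-1/2}$. Fix a sign, and set $y_j=\lambda_j^{\pm\alpha}$ and $m_p=\frac1n\sum_jy_j^p$. For $p=1,\dots,P$, define
\[
R_p=(p^2m_p)^{1/p}\,m_{-1},\qquad R=\max_{p\le P}R_p,\qquad\Psi=\sum_{p=1}^PR_p^q .
\]
These quantities do not depend on the scale of $\Lambda$, so we may assume $m_{-1}=1$.

For $x>0$, we have $\coth(x/2)\le1+2/x\le1+\alpha\coth(\alpha x/2)$. Moreover,
\[
\sum_{j<l}|y_j^p-y_l^p|\coth\frac{\alpha x_{jl}}2=\sum_{j<l}\Big(y_j^p+y_l^p+2\sum_{r=1}^{p-1}y_j^ry_l^{p-r}\Big)\le n^2\Big(m_p+\sum_{r=1}^{p-1}m_rm_{p-r}\Big).
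\]
Let $\mu$ be a median of the $y_j$. A median minimizes the sum of absolute deviations, so
\[
\sum_{j<l}|y_j^p-y_l^p|\ge\frac{n^2}2\,(m_p-\mu^p)_+ .
\]
Both inequalities also hold for the numbers $1/y_j$.

We apply \eqref{eq:drift} with $s=\pm\alpha p$ and with $s=\mp\alpha$. In the combination below, the terms $-shn/2$ cancel. Using $A-1\ge\varepsilon/2$, we get
\[
\E\big[\xi_{\pm\alpha p}/p+\xi_{\mp\alpha};\mathcal E\big]\le\omega\,(\delta_p+o(1)),
\]
where
\[
\delta_p=-\frac\varepsilon4\Big[\Big(1-\frac{\mu^p}{m_p}\Big)_++\Big(1-\frac1\mu\Big)_+\Big]+2\alpha+\alpha\sum_{r=1}^{p-1}\frac{m_rm_{p-r}}{m_p}.
\]
Now $(R_p'/R_p)^q=(1+\xi_{\pm\alpha p})^{q/p}(1+\xi_{\mp\alpha})^q$. By \eqref{eq:var}, linearizing this on $\mathcal E$ costs $Kq^2P^4/n=o(\omega)$ in expectation. Outside $\mathcal E$, we use $R_p'/R_p\le\kappa(I+X)\le\vartheta^{-2}\kappa(\sum_ig_ig_i^\top)$. By (T4) and the Gaussian norm bound, the $2q$th moment of the right side is at most $K^q$. This part therefore contributes at most $K^qe^{-n/2}=o(\omega)$. Altogether,
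\begin{equation}\label{eq:Rp}
\E(R_p')^q\le\big(1+q\omega(\delta_p+o(1))\big)R_p^q .
\end{equation}

\subsection{Contraction}
H\"older's inequality gives $m_rm_{p-r}\le m_p$, so $\delta_p+o(1)\le P$ for every $p$. If $R<16$, then \eqref{eq:Rp} gives $\E\Psi'\le2P\,16^q$.

Suppose that $R\ge16$. Call $p$ \emph{dominant} if $p^2m_p\ge R^p/2$. Since $m_r\le R^r/r^2$ for all $r\le P$, a dominant $p$ satisfies
\[
\sum_{r=1}^{p-1}m_rm_{p-r}\le R^p\sum_{r=1}^{p-1}\frac1{r^2(p-r)^2}\le\frac{7R^p}{p^2}\le14\,m_p .
\]
It also satisfies $m_p\ge16^p/(2p^2)\ge2^{p+1}$. The square bracket in $\delta_p$ is then at least $1/2$: use its first term if $\mu\le2$, and its second term otherwise. Hence $\delta_p\le-\varepsilon/8+16\alpha=-\varepsilon/16$.

Every other $p$ has $R_p^q\le2^{-q/p}R^q\le2^{-P}\Psi$. Since $P^22^{-P}\to0$, summing \eqref{eq:Rp} gives $\E\Psi'\le(1-q\omega\varepsilon/40)\Psi$. In both cases,
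\[
\E\Psi'\le(1-q\omega\varepsilon/40)\,\Psi+2P\,16^q .
\]
Iterating over the layers, and using $q\ge\log^2n$, we obtain
\[
\limsup_{\ell\to\infty}\E R^q\le\frac{80P}{q\omega\varepsilon}\,16^q\le17^q .
\]
Finally, $m_{-1}\max_jy_j\le(nm_P)^{1/P}m_{-1}\le eR$. Let $R_+$ and $R_-$ be the values of $R$ for the two signs. Multiplying the two bounds and using $m_1m_{-1}\ge1$ gives $\kappa(H_\ell)^{2\alpha}\le e^2R_+R_-$. Since $q\ge1/\alpha$, H\"older's inequality yields
\[
\limsup_{\ell\to\infty}\E\kappa(H_\ell)\le(17e)^{1/\alpha}\le e^{1000/\varepsilon}.\qed
\]

\section{Proof of Theorem~\ref{thm:soft} and Corollary~\ref{cor:gauss}}

\subsection{Gaussian tilting}
Condition on $C_\ell$, and let $\Lambda=\diag(\lambda_j)$ hold its eigenvalues. Both $F$ and the rule are scale invariant, so we may assume $\sum_j\lambda_j^2=1$. In the singular basis of $H_\ell$, we have $d\,v_i=g_i^\top\Lambda g_i$. The weights in \eqref{eq:gram} are thus proportional to $\pi(g_i)$, where
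\[
\pi(g)=\det(I+\Lambda)^{1/2}e^{-g^\top\Lambda g/2}
\]
is the density of $\mathcal N(0,(I+\Lambda)^{-1})$ with respect to $\mathcal N(0,I)$. Hence the vectors $\xi_i=\pi(g_i)^{1/2}(I+\Lambda)^{1/2}g_i$ satisfy $\E\xi_i\xi_i^\top=I$. Up to a scalar factor, $C_{\ell+1}$ has the eigenvalues of
\[
\Sigma^{1/2}M\Sigma^{1/2},\qquad\Sigma=\Lambda(I+\Lambda)^{-1},\qquad M=\frac1d\sum_i\xi_i\xi_i^\top .
\]

\subsection{Concentration}
For $r\ge-1/2$, we have $\E\pi^r=\prod_j(1+\lambda_j)^{r/2}(1+r\lambda_j)^{-1/2}$. The terms linear in $\lambda_j$ cancel in the logarithm, and $\sum_j\lambda_j^2=1$. So $\E\pi^r$ is bounded by a constant depending only on $r$. For a unit vector $v$, the case $r=-1/2$ gives
\[
\Prob(|\langle\xi_1,v\rangle|\le t)\le\Prob(\pi\le t)+\Prob(|Z|\le\sqrt t)\le K\sqrt t .
\]
By (T4), $\E\|M^{-1}\|^4\le K$.

Let $X=M-I$. The positive moments of $\pi$ give $\E M_{jj}^4\le K$. They also give $\E|Xe_l|^4\le Kn^2/d^2$, because the column $Xe_l$ is an average of $d$ i.i.d.\ centered vectors whose norms have fourth moment at most $Kn^2$. From $M^{-1}=I-X+XM^{-1}X$ and H\"older's inequality,
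\[
\E\big[M_{jj}(M^{-1})_{ll}\big]\le1-\E[X_{jj}X_{ll}]+\E\big[M_{jj}\,\|M^{-1}\|\,|Xe_l|^2\big]\le1+\frac{Kn}d .
\]
We multiply by $\Sigma_{jj}/\Sigma_{ll}$ and sum over $j$ and $l$:
\begin{equation}\label{eq:noise}
1+\E[F(H_{\ell+1})\mid H_\ell]\le\Big(1+\frac{Kn}d\Big)\frac{\tr\Sigma\,\tr\Sigma^{-1}}{n^2}.
\end{equation}

\subsection{Contraction}
Let $\bar\lambda=\tr\Lambda/n$, and define $\zeta$ by $\tr\Sigma=(1-\zeta)\tr\Lambda$. Since $\lambda_j\le1$ and $\sum_j\lambda_j\le\sqrt n$,
\[
\zeta=\frac{\sum_j\lambda_j^2/(1+\lambda_j)}{\sum_j\lambda_j}\ge\frac1{2\sqrt n}.
\]
Concavity of $\lambda/(1+\lambda)$ gives $(1-\zeta)(1+\bar\lambda)\le1$. As $\Sigma^{-1}=\Lambda^{-1}+I$,
\[
\frac{\tr\Sigma\,\tr\Sigma^{-1}}{n^2}=(1-\zeta)\big(1+F(H_\ell)+\bar\lambda\big)\le1+\Big(1-\frac1{2\sqrt n}\Big)F(H_\ell).
\]
For $d\ge4Kn^{3/2}$, inequality \eqref{eq:noise} therefore gives
\[
\E[F(H_{\ell+1})\mid H_\ell]\le\Big(1-\frac1{4\sqrt n}\Big)F(H_\ell)+\frac{Kn}d .
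\]
Summing the geometric series proves Theorem~\ref{thm:soft}. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}
We use the coupling of \citet{djb}. Write $H_\ell=U\diag(\sqrt{\lambda_j})\,Q^\top$, where $\sum_j\lambda_j=1$, and take $G=W_\ell UQ^\top$. This matrix has the required law. By \eqref{eq:FV},
\[
\E\big\|W_\ell H_\ell-G/\sqrt n\big\|_F^2=\E\sum_j\frac{(\lambda_j-1/n)^2}{(\sqrt{\lambda_j}+1/\sqrt n)^2}\le\E F(H_\ell).
\]
Theorem~\ref{thm:soft} completes the proof. \qed

\end{document}
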